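# Covering Radius Bounds for Permutation and Multipermutation Codes Correcting Translocation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect code of minimum distance $d$ has covering radius $(d-1)/2$, while every maximal code has covering radius at most $d-1$. Kong and Hagiwara showed that nontrivial permutation codes in the Ulam metric never attain the first value. We measure the gap for $r$-regular multipermutations of length $n$ on $q=n/r$ symbols, with $2\le d\le n-r$. For fixed $q$ and $d$ and large $n$, the least possible covering radius is exactly $d-1$. It is $(1-o(1))(d-1)$ whenever $nq/d\to\infty$ and $q\le d\,n^{o(1)}$. Whenever $rd$ exceeds an absolute constant, it is at least $(1/2+\varepsilon\log(rd)/\log n)(d-1)$, for an absolute $\varepsilon>0$.

## I. Introduction

Farnoud, Skachek and Milenkovic [4] introduced Ulam codes to handle large charge errors in flash memory, and Farnoud and Milenkovic [5] extended them to multipermutations. Later work includes bounds on their size [1], [6], [9]. Kong and Hagiwara ruled out nontrivial perfect permutation codes; see [8] and [7, Theorem IV.1]. Kong [7] asked whether perfect multipermutation codes exist.

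Let $R(n,r,d)$ be the least covering radius of an $r$-regular multipermutation code of length $n$ and minimum distance at least $d$, where $2\le d\le n-r$. The nonexistence theorem says that $R(n,1,2t+1)>t$. A code to which no word can be added shows that
$$R(n,r,d)\le d-1. \tag{1}$$

This paper considers three questions about the factor of two between these bounds. The first is whether (1) can be an equality. It is one whenever $r$ is large in terms of $q$ and $d$ (Theorem III.1). In that range, the spheres of a $t$-error correcting code need radius at least $2t$ to cover the space. The second question is how far this persists as $q$ and $d$ grow. Theorem IV.1 gives a bound for all parameters that is asymptotically sharp in a wide range. The third question is whether codes in the other ranges can be close to perfect. Theorem VI.1 gives a quantitative gap whenever $rd$ exceeds an absolute constant. Tables I and II summarize the answers.

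**Table I. Sharp values of the least covering radius**

| Assumption | Result | Reference |
|---|---|---|
| $n-r\ge4(d-1)^2\binom{q+3d-7}{d-2}$ | $R(n,r,d)=d-1$ | Theorem III.1 |
| $nq/d\to\infty$ and $q\le d\,n^{o(1)}$ | $R(n,r,d)=(1-o(1))(d-1)$ | Corollary IV.3 |

**Table II. Gaps from perfection**

| Assumption | Result | Reference |
|---|---|---|
| $q,\tau$ fixed, $d\ge\tau n$, $n$ large | $R(n,r,d)\ge d/2+\varepsilon(q,\tau)n$ | Theorem V.1 |
| $rd$ above an absolute constant | $R(n,r,d)\ge\left(\frac12+\varepsilon\frac{\log(rd)}{\log n}\right)(d-1)$ | Theorem VI.1 |
| $q$ fixed, $n$ large | No quasi-perfect code has minimum distance at least $4$ | Corollary VI.2 |

The proof in [7], [8] compares sphere sizes with the Singleton bound of [4]. For $r=1$, that comparison already yields Theorem IV.1 up to the value of its constant. For larger $r$ we count only among words with few runs, which have few subsequences and therefore few nearby codewords. At linear distance over a fixed alphabet, we construct a distant word instead. This step uses a version of the regularity lemma for words of Axenovich, Person and Puzynina [2]. The idea of limiting common subsequences by choosing a scale of oscillation appears in Bukh and Ma [3].

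Section II fixes notation. Sections III and IV answer the first two questions. Section V treats linear distance, and Section VI answers the third question. Section VII concludes, and the appendices contain three technical proofs.

## II. Preliminaries and Notation

Let $q\ge2$, $n=qr$ and $L=n-r$. The space $X=\mathcal M_r(\mathbb S_n)$ consists of the words containing each of $q$ symbols exactly $r$ times. A **letter** is an occurrence of a symbol. A **run** is a maximal interval of equal letters, and a **block word** is a member of $X$ with exactly $q$ runs. Logarithms have base $2$.

An **alignment** of two words is an order-preserving matching of equal letters. Matched letters are **partners**. The largest size $\ell(x,y)$ of an alignment is the length of a longest common subsequence. The Ulam distance on $X$ is $\mathrm d_\circ(x,y)=n-\ell(x,y)$, the least number of translocations taking $x$ to $y$ [7, Remarks II.1 and II.2]. Its maximum is $L$, attained by a block word and its reverse.

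Throughout, $2\le d\le L$ and $K=d-1$. We let $C\subseteq X$ be a nonempty code whose distinct members are at distance at least $d$.

**Definition** (covering radius). The covering radius of $C$ is $\rho(C)=\max_{x\in X}\min_{c\in C}\mathrm d_\circ(x,c)$.

**Definition** (defect, pattern). The defect of a word $w$ with respect to $c$ is $\delta(w,c)=|w|-\ell(w,c)$. The pattern of an alignment of $w$ with $c$ is the multiset of runs of $w$ in which each run appears once for each of its unmatched letters.

Inserting a letter into $w$ cannot lower its defect. A pattern determines the matched subsequence, so a word with at most $m$ runs has at most $\binom{m+i-1}{i}$ subsequences obtained by $i$ deletions.

**Lemma II.1.** No word of length $n-K$ is a subsequence of two codewords. If $|w|=n-k$ and $E,E'$ are patterns of $w$ for distinct codewords, then
$$|E|+|E'|-|E\cap E'|\ge d-k.$$

*Proof.* Common subsequences of distinct codewords have length at most $n-d$. Deleting from each run of $w$ the larger of its multiplicities in $E$ and $E'$ leaves such a subsequence. ∎

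## III. The Exact Covering Radius for Large Multiplicity

This section answers the first question.

**Theorem III.1.** If $L\ge4K^2\binom{q+3K-4}{K-1}$, then $R(n,r,d)=d-1$.

We build a distant word one letter at a time. Fix a symbol $a$. The **location** of a letter $a$ is the number of letters of other symbols that precede it.

**Lemma III.2.** Let $0\le i<K\le r$. Obtain $w$ from a block word by deleting $K$ letters $a$ and inserting $i$ letters $a$. If $c\in X$ and $\delta(w,c)=i$, there are at most $4K^2$ locations at which inserting another $a$ leaves this defect unchanged.

*Proof.* A common subsequence of length $n-K$ has at most $i+1$ runs of $a$. Each insertion adds at most one such run, so $c$ has at most $2K$ of them.

Suppose the defect is unchanged. An optimal alignment must then match the new letter. It leaves $i$ letters of the new word and $K-1$ letters of $c$ unmatched. Thus the locations of the new letter and its partner differ by at most $K-1$. Each run of $a$ in $c$ accounts for fewer than $2K$ locations. ∎

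*Proof of Theorem III.1.* The hypothesis implies $r\ge K$, since the binomial coefficient is at least $q$ when $K\ge2$. Let $w_0$ be a block word with $K$ letters $a$ deleted. We insert them successively, maintaining $\delta(w_i,c)\ge i$ for every $c\in C$.

Given $w_i$ with $i<K$, only codewords of defect exactly $i$ need attention. Each contains a subsequence of $w_i$ of length $n-K$. Since $w_i$ has at most $q+2i$ runs, Lemma II.1 bounds their number by
$$\binom{q+3i-1}{i}\le\binom{q+3K-4}{K-1}.$$
By Lemma III.2, they exclude at most $L$ of the $L+1$ locations. Any remaining location gives $w_{i+1}$.

The word $w_K\in X$ is at distance at least $K$ from every codeword. Together with (1), this proves the theorem. ∎

## IV. A Covering Radius Bound for All Parameters

We turn to the second question.

**Theorem IV.1.** For all $n$, $r$ and $2\le d\le n-r$,
$$R(n,r,d)\ \ge\ K\left(1-\frac{15+\log(1+q/K)}{\log(nq/K)}\right).$$

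The next lemma contains the main count.

**Lemma IV.2.** Suppose $K\le n/2$ and $R=\rho(C)<K$. With $D=K-R$,
$$\left(\frac{nq}{6(q+K)}\right)^D\le2^{9K}\binom{q+3R}{R}.$$

*Proof.* Call the first $\lceil q/2\rceil$ symbols low and the others high. There are $N\ge n/3$ high letters. Choose a multiset $A$ of $K$ low letters, spread as evenly as possible among the low symbols. Its largest multiplicity $m$ satisfies $m\le r$ and $m\le2(q+K)/q$.

Let $u$ be the sorted word of the remaining low letters, and $v$ the sorted word of all high letters. Let $F\subseteq X$ consist of the words $uz$, where $z$ is a shuffle of $v$ with an arrangement of $A$. Call the letters of that arrangement **free**. Define $Y$ in the same way, using arrangements of $R$-element submultisets of $A$.

Each such shorter arrangement is a prefix of at least $D!/m^D$ arrangements of $A$. Hence
$$\frac{|F|}{|Y|}\ge\frac{\binom{N+K}{K}}{\binom{N+R}{R}}\cdot\frac{D!}{m^D}\ge\frac{(N/m)^D}{\binom KD}\ge2^{-K}\left(\frac{nq}{6(q+K)}\right)^D. \tag{2}$$

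For each $x\in F$, choose a codeword $c$ and an alignment of size exactly $n-R$. At least $D$ free letters are matched. Select $D$ of these and delete them, obtaining $y\in Y$.

Fix $y$. It has at most $q+2R$ runs, and deleting its $R$ unmatched letters leaves a subsequence of $c$ of length $n-K$. By Lemma II.1, there are at most $\binom{q+3R}{R}$ possibilities for $c$.

Now fix $c$ as well. The symbols of $A$ form at most $2K$ runs in $x$, and so at most $2K+2R\le4K$ runs in $c$. Record the following data about the selected letters.

1. The multiset of runs of $c$ containing their partners. There are at most $2^{5K}$ choices.
2. The number of unmatched high letters before each of them in $x$, and before each partner in $c$. These form two nondecreasing sequences in $\{0,\dots,R\}$, so there are at most $\binom KD^2\le2^{2K}$ choices.
3. Their ranks among the $K$ free letters. There are at most $2^K$ choices.

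The first two items determine the symbol of each selected letter and the number of high letters before it in $x$. The word $y$ gives the same information for the other free letters, and the third item merges the two lists. Thus $x$ is determined, and $|F|\le2^{8K}\binom{q+3R}{R}|Y|$. Combine this with (2). ∎

*Proof of Theorem IV.1.* We may assume $R=\rho(C)<K$. With $D=K-R$, we claim that
$$\left(\frac{nq}{q+K}\right)^D\le2^{15K}(1+q/K)^R. \tag{3}$$
If $K\le n/2$, this follows from Lemma IV.2, because $6\cdot2^9\cdot3e<2^{15}$ and
$$\binom{q+3R}{R}\le(1+q/K)^R\frac{(3K)^R}{R!}\le(1+q/K)^R(3e)^K.$$

If $K>n/2$, we compare volumes as in [7]. Lemma II.1 gives $|C|\le q^{n-K}$, and a sphere of radius $R$ has at most $\binom nR^2q^R\le4^nq^R$ elements. Also $|X|=n!/(r!)^q\ge(q/e)^n$. Hence $q^D\le(4e)^{2K}$. Since $nq/(q+K)<2q$, this again gives (3).

Multiplying (3) by $(1+q/K)^D$ and taking logarithms yields
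$$D\log(nq/K)\le K\bigl(15+\log(1+q/K)\bigr).\qquad∎$$

**Corollary IV.3.** If $nq/d\to\infty$ and $q\le d\,n^{o(1)}$, then $R(n,r,d)=(1-o(1))(d-1)$.

*Proof.* If $K\ge q$, the fraction in Theorem IV.1 is at most $16/\log(nq/K)$. Otherwise its numerator is $o(\log n)$ and its denominator is at least $\log n$. Now use (1). ∎

The corollary covers every sublinear distance over a fixed alphabet, and every linear distance when $q\to\infty$.

## V. Fixed Alphabets and Linear Distance

Theorem IV.1 may say nothing when $nq/d$ is bounded. The following result treats that range.

**Theorem V.1.** For every $q\ge2$ and $0<\tau<1$ there is $\varepsilon>0$ such that $R(n,r,d)\ge d/2+\varepsilon n$ for all sufficiently large $n=qr$ and all $\tau n\le d\le n-r$.

Suppose otherwise. Writing $t=d/2$, we obtain a sequence of codes with $n\to\infty$ and
$$\tau n/2\le t\le L/2,\qquad\rho(C)\le t+o(n). \tag{4}$$
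Throughout this section we work along this sequence, with $n$ large. Put $\gamma_0=\tau/(8(q+1))$, so that $\gamma_0n\le r/8$.

### A. Codewords near words with few runs

**Lemma V.2.** If $w$ has $m\le q+1$ runs and $n-\gamma_0n\le|w|\le n$, then at most $m$ codewords satisfy $\delta(w,c)\le t+\gamma_0n$.

*Proof.* For each such codeword choose a pattern of size exactly $\lfloor t+\gamma_0n\rfloor$. Some run occurs in it at least $t/(q+1)\ge4\gamma_0n$ times. If two codewords shared such a run, Lemma II.1 would give $d-2\gamma_0n\ge d-\gamma_0n$. ∎

The next lemma limits what these codewords gain from inserted letters. It is proved in Appendix A.

**Lemma V.3.** Let $|w|\le n$ and let $a$ be a symbol. Let $T$ be a union of intervals lying in distinct runs of $w$, where each of these runs has length $r$ and a symbol other than $a$. Let $1\le k\le|T|$ and $\mu=k/|T|$. Suppose a list of at most $q+1$ words of $X$ is given.

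One can insert $k$ letters $a$, within or at the ends of the intervals of $T$, so that the resulting word $x$ has the following property. For every listed $c$, every alignment $\mathcal A$ of $x$ with $c$, and every $1\le\theta\le2$,
$$|\mathcal A|+(\theta-1)j\le\ell(w,c)+\mu\left(\theta\beta+\frac{\theta^2\kappa}{4}\right)+o(n). \tag{5}$$
Here $j$ counts the matched inserted letters, $\beta$ counts the unmatched letters of $T$, and $\kappa$ counts the letters $a$ of $c$ not matched to letters of $w$. The error is uniform for fixed $q$.

**Lemma V.4.** Fix $0<\varepsilon\le\gamma_0$, and let $u\,a^rh^r\,v$ be a block word. For large $n$, a single codeword is within $t+\varepsilon n$ of all the words $u\,a^ih^ra^{r-i}v$, $0\le i\le r$.

*Proof.* Put $k=\lfloor\varepsilon n\rfloor$ and $w_i=u\,a^ih^ra^{r-k-i}v$ for $0\le i\le r-k$. Apply Lemma V.3 to $w_i$, with $T$ consisting of all letters other than $a$ and with the list from Lemma V.2. A nearest codeword $c_i$ to the resulting word has distance $\Delta\le t+o(n)$, so it is listed.

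An optimal alignment leaves $\kappa-j$ letters $a$ unmatched in each word. Hence $\Delta=\beta+\kappa-j$. Also $\kappa\ge k$. Take $\theta=1/(1-\mu)\le4/3$, where $\mu=k/L$. Since $\theta-1=\mu\theta$, the terms involving $j$ cancel in (5), leaving
$$\begin{aligned}
\delta(w_i,c_i)&\le\Delta-k+\mu\theta\bigl(\Delta-(1-\theta/4)\kappa\bigr)+o(n)\\
&\le t-k+\mu\theta(L/2-2k/3)+o(n)\\
&=t-k/2-\theta\mu k/6+o(n).
\end{aligned}$$
For large $n$ this is at most $t-k/2-1$.

Consecutive words $w_i$ differ by one translocation, so $\delta(w_i,c_i)+\delta(w_i,c_{i+1})<d-k$. By Lemma II.1, all the $c_i$ coincide. Every word in the statement contains some $w_i$, and so is within $t+k/2$ of this codeword. ∎

### B. Non-binary case

Assume $q\ge3$. By Lemma V.2, we may pass to a subsequence on which each block word $s$ has a constant number of codewords within $t+\gamma_0n$. Number these codewords, and arrange that each $(\mathrm d_\circ(s,c)-t)/n$ converges. Call $c$ **close** to $s$ if the limit is at most zero. There is $0<\gamma\le\gamma_0$ such that, for large $n$, every codeword within $t+\gamma n$ of a block word is close to it.

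The following lemma is proved in Appendix B.

**Lemma V.5.** No sequence of words of $X$ is within $L/2+o(n)$ of all block words.

If every block word had only one close codeword, Lemma V.4 would make these codewords all equal, contrary to Lemma V.5. We may therefore fix a block word $s$ with at least two close codewords. By the triangle inequality, each is at distance $t+o(n)$ from $s$.

Call an alignment of $s$ **$\varepsilon$-good** if it leaves at most $t+\varepsilon n$ letters of $s$ unmatched. After passing to further subsequences and decreasing $\gamma$, each close codeword $c$ and each symbol $g$ satisfy one of the following.

- Some alignment with $c$ leaves $t+o(n)$ letters of $s$ unmatched, including at least $\gamma n$ letters $g$. We then say that $c$ **holds** $g$.
- For every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$, every $\varepsilon$-good alignment with $c$ leaves at most $\eta n$ letters $g$ of $s$ unmatched.

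Indeed, if the second alternative fails, a diagonal subsequence satisfies the first.

Every close codeword holds a symbol, since $t\ge\tau n/2$. By Lemma II.1, no symbol has two holders. Write $s-g^k$ for $s$ with $k$ letters $g$ deleted. If $c$ holds $g$ and $k\le\gamma n$, then $\delta(s-g^k,c)\le t-k+o(n)$. Lemma II.1 then gives
$$\ell(s-g^k,f)\le n-t-k+o(n)\quad\text{for every codeword }f\ne c. \tag{6}$$

An **end segment** consists of the first or the last $\lfloor r/3\rfloor$ letters of $s$. The next lemma is proved in Appendix C.

**Lemma V.6.** Suppose a close codeword $c$ does not hold $g$. Along a subsequence, there are $\varepsilon>0$ and an end segment $Z$ containing no $g$ with the following property. Let $x$ arise from $s$ by deletions and insertions. If an alignment of $x$ with $c$ restricts to an $\varepsilon$-good alignment of $s$, then it matches only $o(n)$ of the letters $g$ inserted within or at the ends of $Z$.

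We say that $Z$ is **out of reach** of $g$ for $c$.

**Lemma V.7.** There are a close codeword $c$, distinct symbols $a,b,g$, and an interval $T$ of $\lfloor r/3\rfloor$ letters $g$ in $s$ such that:

1. $c$ holds $a$, another close codeword holds $b$, and $c$ does not hold $g$;
2. if $g$ has a holder, then $T$ is out of reach of $a$ for that holder.

*Proof.* If some symbol has no holder, take it as $g$, and choose $a$ and $b$ with different holders. Assume from now on that every symbol has a holder.

Suppose the first and last symbols of $s$ have the same holder $f$. Choose a close $c\ne f$ and a symbol $a$ that it holds. Let $T$ be an end segment out of reach of $a$ for $f$. Let $g$ be its symbol, and $b$ the symbol at the other end.

Otherwise, let $b$ be any symbol that is neither first nor last. Its holder differs from the holder $c$ of one end symbol $a$. Let $g$ be the other end symbol. Apply Lemma V.6 to $a$ and the holder of $g$. The resulting segment contains no $a$, so it lies in the run of $g$. ∎

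**Proposition V.8.** Assumption (4) is impossible for $q\ge3$.

*Proof.* Take $c,a,b,g,T$ from Lemma V.7. Fix $\varepsilon>0$ with $3\varepsilon\le\gamma$, small enough for the following to hold for all $3\varepsilon$-good alignments with close codewords. Lemma V.6 applies to them, and they leave at most $r/100$ letters unmatched of any symbol that the codeword does not hold.

Put $k=\lfloor\varepsilon n\rfloor$ and $k'=\lfloor7k/8\rfloor$. Obtain $s'$ from $s$ by moving $k'$ letters $b$ to an end of the word whose segment is out of reach of $b$ for $c$. Let $w$ be $s'$ with $k$ letters $a$ deleted.

An optimal alignment of $s'$ with $c$ restricts to a $3\varepsilon$-good alignment of $s$, so it matches $o(n)$ of the moved letters. Applying (6) to $b$ gives
$$\ell(w,c)\le\ell(s-b^{k'},c)+o(n)\le n-t-7k/8+o(n). \tag{7}$$
Applying (6) to $a$ gives, for $f\ne c$,
$$\ell(w,f)\le\ell(s-a^k,f)+k'\le n-t-k/8+o(n). \tag{8}$$

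Use Lemma V.3 to insert $k$ letters $a$ into $T$, listing the close codewords. Here $\mu=3k/r+o(1)$. The resulting word $x\in X$ is within $2k$ of $s$. Its nearest codeword $f$ is therefore close. An optimal alignment $\mathcal A$ of $x$ with $f$ has size at least $n-t-o(n)$ and restricts to a $3\varepsilon$-good alignment of $s$. There are three cases.

- If $f=c$, then $\beta\le r/100$ and $\kappa\le r$. By (5) with $\theta=1$, we have $|\mathcal A|\le\ell(w,c)+0.78k+o(n)$. This contradicts (7).
- If $f\ne c$ and $f$ does not hold $g$, then $\beta\le r/100$. Also $\kappa\le r/100$, because $f$ does not hold $a$. Thus $|\mathcal A|\le\ell(w,f)+0.04k+o(n)$, contradicting (8).
- If $f$ holds $g$, then only $o(n)$ of the inserted letters $a$ are matched. Thus $|\mathcal A|\le\ell(w,f)+o(n)$, again contradicting (8). ∎

### C. Binary case

**Proposition V.9.** Assumption (4) is impossible for $q=2$.

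*Proof.* Use the symbols $0$ and $1$. We omit rounding, which changes distances by $O(1)$. Put
$$P=1^{r/2}0^r1^{r/2},\qquad P'=0^{r/2}1^r0^{r/2}.$$
These words are at distance $r$.

Letting $\varepsilon$ tend slowly to zero in Lemma V.4 gives a codeword $c$ within $t+o(n)\le r/2+o(n)$ of $0^r1^r$, $P$ and $1^r0^r$. Let $H(i)$ be the number of zeros minus the number of ones among its first $i$ letters. Then
$$\ell(c,0^r1^r)=r+\max H,\qquad\ell(c,1^r0^r)=r-\min H.$$
So this walk of $2r$ steps from $0$ to $0$ reaches both $r/2-o(n)$ and $-r/2+o(n)$. The journeys to these levels and back use all but $o(n)$ steps. Hence $c$ is within $o(n)$ of $P$ or of $P'$, and its distance from $P$ excludes the latter.

Symmetrically, some codeword $c'$ is within $o(n)$ of $P'$ and within $t+o(n)$ of $0^r1^r$. By Lemma V.2, no third codeword is within $t+\gamma_0n$ of $0^r1^r$.

Let $k=\gamma_0n/3$ and
$$x=0^{r/4}\,1^k\,0^{3r/4-k}\,1^{3r/4-k}\,0^k\,1^{r/4}.$$
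Since $\mathrm d_\circ(x,0^r1^r)\le2k$, the nearest codeword to $x$ is $c$ or $c'$.

A common subsequence of $x$ and $P$ that begins with a one, or uses the last run of zeros in $x$, has length at most $5r/4$. Any other has at most $r-k$ zeros and $r/2$ ones. Thus $\mathrm d_\circ(x,P)\ge r/2+k$. Reversal followed by complementation fixes $x$ and exchanges $P$ with $P'$, so the same bound holds for $P'$. Therefore $\rho(C)\ge t+k-o(n)$, contradicting (4). ∎

*Proof of Theorem V.1.* Propositions V.8 and V.9 exclude (4) for every $q\ge2$. ∎

## VI. A Quantitative Gap from Perfect Codes

We can now answer the third question.

**Theorem VI.1.** There are absolute constants $\varepsilon>0$ and $N_0$ such that, whenever $2\le d\le n-r$ and $rd\ge N_0$,
$$R(n,r,d)\ \ge\ \left(\frac12+\varepsilon\,\frac{\log(rd)}{\log n}\right)(d-1).$$

*Proof.* Put $\lambda=\log(nq/K)$ and assume $rd\ge2^{66}$. Both $\lambda$ and $\log(rd)$ are at most $2\log n$. Theorem IV.1 gives
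$$\frac{R(n,r,d)}K-\frac12\ge\frac{\lambda-30-2\log(1+q/K)}{2\lambda}.$$

If $K\le q$, the numerator is at least $\log(rK)-32\ge\frac12\log(rd)$, so the right side is at least $\log(rd)/(8\log n)$. If $K>q$ and $\lambda\ge64$, the right side is at least $1/4$.

In the remaining case, $q<2^{64}$ and $d>2^{-64}n$. Since $n\ge\sqrt{N_0}$, Theorem V.1 applies to each of these finitely many values of $q$ once $N_0$ is large. Taking $\varepsilon$ small enough covers all three cases. ∎

A code of minimum distance exactly $d$ is **quasi-perfect** if its covering radius is $\lfloor(d-1)/2\rfloor+1$.

**Corollary VI.2.** For fixed $q$ and all sufficiently large $n$, there is no quasi-perfect code of minimum distance at least $4$.

*Proof.* For large $n$ we have $r\ge\max(\sqrt n,N_0)$. Theorem VI.1 then gives $\rho(C)\ge(1+\varepsilon)(d-1)/2$, which exceeds $(d+1)/2$ when $d>1+2/\varepsilon$. For the finitely many smaller values $d\ge4$, Theorem III.1 gives $\rho(C)\ge d-1>\lfloor(d-1)/2\rfloor+1$. ∎

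## VII. Conclusion

The nonexistence of a perfect code separates the covering radius from the packing radius by one. We have shown that, in the ranges of Table I, the least covering radius is exactly or asymptotically twice the value $(d-1)/2$ that perfection requires. A quantitative gap remains whenever $rd$ is large.

Theorem VI.1 does not treat bounded $rd$, and the compactness argument in Section V leaves its constants unspecified. We do not know whether its factor $\log(rd)/\log n$ is necessary. We also do not know whether $R(n,r,d)=(1-o(1))d$ holds at linear distance over a fixed alphabet.

## Appendix A

*Proof of Lemma V.3.* Fix a large integer $Q$ and put $\zeta=Q^{-2}$. We prove (5) with error $O(n/Q)+O_{q,Q}(1)$, which suffices.

**Choice of scale.** Cut each listed word into consecutive chunks of length $m$. Let $f_g$ be the frequency of $g$ in a chunk. Call the chunk **uniform** if, for every $g$, each subinterval $I$ contains $f_g|I|\pm\zeta m$ letters $g$. We claim that some multiple $m$ of $Q^2$, bounded in terms of $q$ and $Q$, leaves at most $\zeta n$ letters of each listed word outside uniform chunks.

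This is the usual energy argument, as in [2]. Put $B=4Q^2$, $M=8(q+1)Q^6$ and $m_i=Q^2B^i$ for $0\le i\le M$. Discard fewer than $m_M$ final letters so that $m_M$ divides the length. Let $\Phi_i$ be the mean of $\sum_gf_g^2$ over the chunks of length $m_i$, summed over the listed words. Then $0\le\Phi_i\le q+1$.

For a chunk of length $m_i$, let $V$ be the mean squared Euclidean distance between its frequency vector and those of its $B$ subchunks. The mean of $V$, summed over the words, equals $\Phi_{i-1}-\Phi_i$. For some $i$ this is at most $\zeta^3/8$. Take $m=m_i$.

In each word, all but a fraction $\zeta/2$ of the chunks have $V\le\zeta^2/4$. Those chunks are uniform, because the error on a subinterval is at most $m\sqrt V+2m/B\le\zeta m$. This proves the claim for large $n$.

**Insertion.** Put $p=m/Q\ge Q$. Cut each interval of $T$ into pieces of length $p$ and a shorter remainder. Before each piece, insert a block of $\lfloor\mu p\rfloor$ letters $a$. Call a block together with its piece a **cell**. At most $n/p+qp$ of the $k$ letters remain; insert them at the end of $T$.

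Fix $c$ and $\mathcal A$. In cell $i$, let $g$ be the symbol of the piece. Let $j_i$ count the matched letters of the block, and $\beta_i$ the unmatched letters of the piece. Let $I_i$ and $J_i$ be the shortest intervals of $c$, possibly empty, containing the partners of the block and of the piece. All these intervals are disjoint.

Let $\lambda_i$ count the letters $g$ in $I_i$, and $\kappa_i$ the letters $a$ in $J_i$. All these letters are unmatched. In particular, $\sum\kappa_i\le\kappa$, and clearly $\sum\beta_i\le\beta$.

Now remove the inserted letters. A run $g^r$ meeting $T$ can be matched to its old partners together with the letters counted by its $\lambda_i$. This preserves order, and there is room because $c$ has only $r$ letters $g$. Hence $\ell(w,c)\ge|\mathcal A|-j+\sum\lambda_i$, and so
$$|\mathcal A|+(\theta-1)j-\ell(w,c)\le\sum_i(\theta j_i-\lambda_i)+2(n/p+qp). \tag{9}$$

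**Contribution of a cell.** At most $n/m$ cells have partners on both sides of a chunk boundary. They contribute at most $2n/Q$ to the sum. Cells whose partners lie outside the uniform chunks contribute at most $2\zeta n$, and cells without partners contribute nothing.

Every other cell has all its partners in one uniform chunk. With $z=\zeta m=p/Q$, it satisfies
$$j_i\le f_a|I_i|+z,\quad\lambda_i\ge f_g|I_i|-z,\quad p-\beta_i\le f_g|J_i|+z,\quad\kappa_i\ge f_a|J_i|-z.$$
If $f_g\ge\theta f_a$, its contribution is at most $3z$. Otherwise put $\xi=f_g/f_a<\theta$. Then $\lambda_i\ge\xi j_i-3z$ and $p\le\beta_i+\xi\kappa_i+3z$. Since $j_i\le\mu p$,
$$\theta j_i-\lambda_i\le\mu(\theta-\xi)(\beta_i+\xi\kappa_i)+9z\le\mu\left(\theta\beta_i+\frac{\theta^2\kappa_i}{4}\right)+9z.$$
There are at most $n/p$ cells, so the errors total at most $9n/Q$. Substituting in (9) proves (5). ∎

## Appendix B

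*Proof of Lemma V.5.* Suppose $c$ is such a word. For an ordering of the symbols, let $I$ and $J$ be the position sets of a longest nondecreasing and a longest nonincreasing subsequence of $c$. Each has size at least $(n+r)/2-o(n)$. Their intersection carries a single symbol $h$, which we call the **pivot**. Therefore
$$|I\cup J|=n-o(n),\qquad|I\cap J|=r-o(n),\qquad|I|,|J|=(n+r)/2+o(n).$$

Suppose $q\ge4$. Choose $r$ disjoint quadruples of positions, each carrying four distinct symbols. Each quadruple has pattern $2143$ under some ordering. That pattern is not a union of an increasing and a decreasing subsequence, so the quadruple has a position outside the corresponding $I\cup J$. But the $q!$ orderings together omit only $o(n)$ positions, a contradiction.

Now let $q=3$. All statements below hold up to $o(n)$ letters. A letter of $I\cup J$ between two positions of $I\cap J$ equals $h$, so $c=Uh^rV$. If $h$ is the least symbol, then $J$ consists of $Uh^r$, so $U$ is nonincreasing and $|U|=|V|=r$. If $h$ is the middle symbol, then $I$ consists of the smaller letters of $U$, the run $h^r$, and the larger letters of $V$. As $|I|=2r$, the two symbols other than $h$ then occur equally often in $U$.

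Up to reversal there are three orderings. The word $c$ is not a block word, since its reverse would be at distance $L$. Hence the three pivots are not all distinct. Some $h$ is the pivot of two orderings, and is an end symbol in at least one of them, so $|U|=|V|=r$. Any other pivot would fill $U$ or $V$ and make $c$ a block word.

Thus $h$ is the pivot of all three orderings. Then $U$ is nonincreasing under both orders of the other symbols, so it is constant. It also contains $r/2$ copies of each of them, a contradiction. ∎

## Appendix C

*Proof of Lemma V.6.* Pass to a subsequence on which the distribution of the positions of $g$ in $c$, divided by $n$, converges weakly. The limit has density at most $q$. Let $[m^-,m^+]$ be the smallest interval containing its support.

Write $s=s^-g^rs^+$. Let $c^-$ be the part of $c$ before position $m^-n$, and $c^+$ the part after position $m^+n$. Put $\ell^\pm=\ell(s^\pm,c^\pm)$. The rest of $c$ contains $r-o(n)$ letters $g$, so
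$$\ell^-+\ell^++r\le n-t+o(n). \tag{10}$$

There are $\Omega(n)$ letters $g$ before position $m^-n+0.01r$, and $\Omega(n)$ after position $m^+n-0.01r$. Since $c$ does not hold $g$, we can fix $\varepsilon\le0.01/q$ so that every $\varepsilon$-good alignment matches a letter of each group. Such an alignment matches at most $\ell^\pm+0.01r+O(1)$ letters of $s^\pm$.

It matches at least $n-t-0.01r$ letters in total. By (10), it therefore matches at least $\ell^\pm-0.02r-o(n)$ letters of $s^\pm$. Since $L-t\ge r$, we also obtain $\ell^-+\ell^+\ge0.97r-O(1)$.

By symmetry and a further subsequence, assume $\ell^+\ge0.48r$. Let $Z$ be the final end segment, which lies in $s^+$. Every $\varepsilon$-good alignment matches at least $0.45r$ letters of $s^+$, and at least $0.11r$ of these precede $Z$. Their partners lie after position $m^+n-0.01r$.

Consequently, a letter inserted within or at an end of $Z$ can only be matched beyond position $m^+n+0.1r-O(1)$. Only $o(n)$ letters $g$ lie there. ∎
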